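# On estimation of the ratios of the diagonal elements of a sparse precision matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** When two nodes of a Gaussian graphical model are connected, the symmetry of the precision matrix expresses the ratio of their diagonal entries through the nodewise regression coefficients. Balmand and Dalalyan showed that this yields much better estimators of the diagonal if the coefficients are known. We ask for which pairs of nodes the data can replace that knowledge, and prove a zero-one law valid for every graph. If a clique separates the two nodes, the efficient estimators of their diagonal entries are asymptotically independent, whatever the precision matrix. Otherwise, there are precision matrices at which their correlation is arbitrarily close to one, and maximum likelihood estimates the ratio with arbitrarily small error from a sample of fixed size. The proof rests on a new property of the cone of positive semidefinite matrices with prescribed zeros: two nodes lie in the support of a common extreme ray if and only if no clique separates them. As a consequence, we characterize the families of graphs of bounded degree on which the residual variance estimator is efficient up to a constant factor.

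## 1. Introduction

We consider the estimation of the diagonal of a precision matrix $\Omega=(\omega_{ij})=\Sigma^{-1}$ from $n$ independent observations drawn from $\mathcal N_p(0,\Sigma)$. The regression of the $j$th variable on the others has residual variance $\phi_j=1/\omega_{jj}$ and coefficients $-B_{ij}$, where $B_{ij}=\omega_{ij}/\omega_{jj}$. If $j=v_0,\dots,v_q=k$ is a path in the graph of $\Omega$, symmetry gives

$$
\frac{\phi_j}{\phi_k}=\prod_{h=1}^{q}\frac{B_{v_h,v_{h-1}}}{B_{v_{h-1},v_h}}.\tag{1}
$$

Balmand and Dalalyan (2016) built their symmetry-enforced estimator on this identity. When $B$ is known, a connected component with $p_c$ nodes has only one unknown parameter, and the relative quadratic risk for $\phi_j$ drops from $2/n$ to $2/(np_c)$. In their experiments with estimated $B$, the advantage essentially disappears.

This raises a question about the ratios (1) themselves. For which pairs of nodes can $\phi_j/\phi_k$ be estimated from the data so accurately that it is as good as known? One might expect this only for adjacent, almost collinear variables. Indeed, the residual variance estimators at two nonadjacent nodes are asymptotically independent.

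When the graph is unknown, regression-based estimators of single entries are efficient over suitable sparsity classes (Ren et al., 2015). We work with a given graph. In this setting, the asymptotic covariance of the maximum likelihood estimator (MLE) has a general matrix expression (Roverato and Whittaker, 1998), and the likelihood factorizes along clique separators (Frydenberg and Lauritzen, 1989). Meng et al. (2014) proved that local estimators improve as their neighborhoods grow, and observed that two hops nearly match the MLE in experiments. These works do not determine how strongly the estimators of distant diagonal entries can be coupled.

The purpose of the present work is to answer the question for every graph and every pair of nodes. We first reduce it to a question on the extreme rays of the cone of positive semidefinite matrices with prescribed zeros. The largest rank of such a ray, called the sparsity order, equals one exactly for chordal graphs and is $p-2$ for the $p$-cycle (Agler et al., 1988). The order of a clique sum is the largest order of its parts (Helton et al., 1989). Graphs of order two were characterized by Laurent (2001), and the order of series-parallel graphs was determined by Solus et al. (2016). Our main step is a converse to the clique decomposition: clique separators are the only obstruction to placing two nodes on a common extreme ray. To our knowledge this was not known. It does not follow from the results on cycles, since the two nodes need not lie on a common chordless cycle (Section 5.1).

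## 2. Notation and preliminaries

### 2.1. Notation

Let $G$ be a graph on $[p]=\{1,\dots,p\}$. We write $i\sim l$ for adjacency, and $N(D)$ for the set of nodes outside $D$ having a neighbor in $D$. A clique is a possibly empty set of pairwise adjacent nodes. A set *separates* $j$ from $k$ if it contains neither and meets every path between them.

Distinct nodes are *inseparable* if no clique separates them. In particular, adjacent nodes are inseparable. Let $A_j$ consist of $j$ and the nodes inseparable from it. This is the union of the prime components of $G$ containing $j$, and can be computed in polynomial time (Leimer, 1993).

Let $\mathcal L$ be the space of symmetric matrices that vanish at all pairs of distinct nonadjacent nodes, and $\mathcal P(G)$ the cone of its positive semidefinite elements. The support of $W\in\mathcal P(G)$ is $\{i:W_{ii}>0\}$. We identify $\mathcal P(G-j)$ with the set of elements of $\mathcal P(G)$ whose support avoids $j$, and a matrix $W$ with the quadratic form $W(\zeta)=\zeta^\top W\zeta$.

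A nonzero $W\in\mathcal P(G)$ is *extreme* if every $U\in\mathcal P(G)$ with $U\preceq W$ is a multiple of $W$. Every element of $\mathcal P(G)$ is a finite sum of extreme matrices.

### 2.2. Preliminaries

The model consists of the positive definite $\Omega\in\mathcal L$. Its Fisher information is the inner product

$$
\langle H,H'\rangle=\tfrac12\operatorname{trace}(\Sigma H\Sigma H'),\qquad H,H'\in\mathcal L,
$$

whose norm we denote by $\|\cdot\|$. If $0\preceq U\preceq\Omega$, the eigenvalues of $\Sigma U$ lie in $[0,1]$, so that

$$
\|U\|^2\le\tfrac12\operatorname{rank}(U).\tag{2}
$$

Define $h_j\in\mathcal L$ by requiring $\langle h_j,H\rangle=H_{jj}/\omega_{jj}$ for all $H\in\mathcal L$, and set

$$
\Gamma_{jk}=\langle h_j,h_k\rangle,\qquad v_{jk}=\|h_j-h_k\|^2.
$$

Let $\widehat\Omega$ be the MLE and $\widehat\phi_j=1/\widehat\omega_{jj}$. The model is a regular exponential family, so $\sqrt n(\log\widehat\phi-\log\phi)$ converges in law to $\mathcal N_p(0,\Gamma)$, and $\Gamma$ is the efficiency bound (van der Vaart, 1998, Chapters 4 and 8). Thus $v_{jk}$ is the optimal asymptotic variance for $\log(\phi_j/\phi_k)$. These quantities do not change when the variables are rescaled.

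For comparison, the residual variance estimator based on least squares over the neighbors has asymptotic variance $2$ for $\log\phi_j$. It has asymptotic variance $4$ for $\log(\phi_j/\phi_k)$ when $j\not\sim k$.

We will use the following standard property of the sets $A_k$.

**Lemma 1.** *If $D$ is a connected component of $G-A_k$, then $N(D)$ is a clique not containing $k$.*

*Proof.* The neighbors of $k$ are in $A_k$, so $k\notin N(D)$. Suppose that $a,b\in N(D)$ are distinct and nonadjacent. A shortest path from $a$ to $b$ with interior in $D$ is chordless and has an interior node $u$. Some clique $Q$ separates $u$ from $k$. It meets the part of the path from $u$ to $a$, since otherwise it would separate $a\in A_k$ from $k$. Likewise, it meets the part from $u$ to $b$. Hence $Q$ contains two nonadjacent nodes, a contradiction. ∎

## 3. A zero-one law for the ratios

**Theorem 1.** *Let $j,k$ be distinct nodes of an arbitrary graph $G$.*

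*(a) If a clique separates $j$ from $k$, then for every $\Omega$ in the model,*

$$
\Gamma_{jk}=0,\qquad v_{jk}\ge\frac2{|A_j|}+\frac2{|A_k|}.
$$

*(b) Otherwise, there are an integer $r\ge\operatorname{dist}_G(j,k)$ and a sequence of precision matrices, with graph exactly $G$ and unit marginal variances, along which*

$$
v_{jk}\to0,\qquad \Gamma_{jj},\ \Gamma_{jk},\ \Gamma_{kk}\to\frac2r.
$$

The supremum of the asymptotic correlation between $\widehat\phi_j$ and $\widehat\phi_k$ is therefore zero or one. The limit in (b) is the covariance obtained by Balmand and Dalalyan for known $B$, with $r$ in place of $p_c$. Here no regression coefficient on an edge is known. The independence in (a) is a consequence of the classical factorization of the likelihood, and the new content is (b).

### 3.1. Nodes separated by a clique

**Proposition 1.** *We always have $\Gamma_{jj}\ge2/|A_j|$. If $k\notin A_j$, then $\Gamma_{jk}=0$.*

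*Proof.* Write $A=A_j$, and let $U$ be the Schur complement

$$
U=\Omega_{AA}-\sum_D\Omega_{AD}\Omega_{DD}^{-1}\Omega_{DA},\tag{3}
$$

padded with zeros, where $D$ ranges over the components of $G-A$. Then $0\preceq U\preceq\Omega$. By Lemma 1, $U\in\mathcal L$ and $U_{jj}=\omega_{jj}$. Hence (2) gives $1=\langle h_j,U\rangle^2\le\Gamma_{jj}|A|/2$.

Now let the clique $Q$ separate $j$ from $k$, and let $C$ be the component of $k$ in $G-Q$. Let $\mathcal L_1\subset\mathcal L$ consist of the matrices whose rows indexed by $C$ vanish. Denote by $P$ the linear map that replaces $\zeta_C$ by $-\Omega_{CC}^{-1}\Omega_{CQ}\zeta_Q$ and keeps the other coordinates of $\zeta$.

For $H\in\mathcal L$, the matrix $P^\top HP$ has zero rows on $C$. On $C^c\times C^c$, it differs from $H$ only in the block $Q\times Q$. It therefore belongs to $\mathcal L_1$ and has the same $(j,j)$ entry as $H$.

The columns of $\Sigma$ indexed by $C^c$ satisfy $(\Omega\zeta)_C=0$, so $P$ fixes them. Thus $\Sigma H\Sigma$ and $\Sigma P^\top HP\Sigma$ agree on $C^c\times C^c$. This shows that $P^\top HP$ is the orthogonal projection of $H$ onto $\mathcal L_1$. Since $h_k$ is orthogonal to $\mathcal L_1$, we get $\Gamma_{jk}=(h_k)_{jj}/\omega_{jj}=0$. ∎

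### 3.2. Precision matrices close to an extreme ray

**Proposition 2.** *Let $J$ be a set of at least two nodes.*

*(a) Suppose that $W$ is extreme, has rank $r$, and has support containing $J$. Let $\Omega=W+\varepsilon\Omega_0$, with $\Omega_0$ in the model. As $\varepsilon\downarrow0$, we have $\Gamma_{jk}\to2/r$ for all $j,k\in J$.*

*(b) If no extreme matrix has support containing $J$, then $\max_{j,k\in J}v_{jk}\ge2/(p|J|^2)$ for every $\Omega$.*

*Proof.* (a) Take any $H_\varepsilon\in\mathcal L$ with $\|H_\varepsilon\|\le1$, and write $H_\varepsilon=\Omega^{1/2}M_\varepsilon\Omega^{1/2}$. The Frobenius norm of $M_\varepsilon$ satisfies $\|M_\varepsilon\|_F^2\le2$. Consider a sequence $\varepsilon\to0$ along which $M_\varepsilon\to M$. Then $H_\varepsilon$ converges to $H=W^{1/2}MW^{1/2}\in\mathcal L$.

For small $t$ we have $0\preceq W/2+tH\preceq W$, so $H=cW$ for some $c$. If $\Pi$ is the orthogonal projector onto the range of $W$, then $\Pi M\Pi=c\Pi$, whence $c^2r\le2$. Moreover, $\langle h_j,H_\varepsilon\rangle\to c$ for every $j\in J$. Since $H_\varepsilon$ was arbitrary, it follows that

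$$
\|h_j-h_k\|\to0,\qquad\limsup\|h_j\|^2\le2/r\qquad(j,k\in J).
$$

Conversely, $\langle h_j,W\rangle\to1$ and $\|W\|^2\le r/2$ by (2). Hence $\|h_j\|^2\to2/r$, which proves the claim.

(b) Decompose $\Omega$ into extreme matrices and group them as $\Omega=\sum_{k\in J}U_k$, with $U_k\in\mathcal P(G-k)$. Fix $j\in J$. For some $k$ we have $(U_k)_{jj}\ge\omega_{jj}/|J|$. Then $\langle h_j-h_k,U_k\rangle\ge1/|J|$, while $\|U_k\|^2\le p/2$. ∎

It remains to identify the pairs of nodes that lie in the support of an extreme matrix. The next result is proved in Section 4.

**Theorem 2.** *For distinct nodes $j,k$ of any graph $G$, the following are equivalent:*

1. *a clique separates $j$ from $k$;*
2. *$\mathcal P(G)=\mathcal P(G-j)+\mathcal P(G-k)$;*
3. *no extreme matrix has both $j$ and $k$ in its support.*

By conic duality, statement 2 is a completion property. It says that a matrix specified on the diagonal and the edges has a positive semidefinite completion whenever its restrictions to $G-j$ and $G-k$ do. A graph is chordal exactly when every two nonadjacent nodes are separated by a clique (Dirac, 1961). Theorem 2 is thus a pair-by-pair refinement of the chordal completion theorem of Grone et al. (1984).

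*Proof of Theorem 1.* Part (a) follows from Proposition 1.

For (b), Theorem 2 provides an extreme $W$ with $j$ and $k$ in its support. Apply Proposition 2(a) with a matrix $\Omega_0$ whose graph is exactly $G$. For all but finitely many $\varepsilon$, the graph of $W+\varepsilon\Omega_0$ is also $G$. Rescaling the variables gives unit variances.

The graph of $W$ is connected on its support, since otherwise a diagonal block would contradict extremality. Take a shortest path $j=u_0,\dots,u_d=k$ in this graph. The matrix $(W_{u_{a-1},u_b})_{1\le a,b\le d}$ is triangular with nonzero diagonal. Therefore $r\ge d\ge\operatorname{dist}_G(j,k)$. ∎

### 3.3. Fixed sample size

The matrices in Theorem 1(b) approach a singular limit, so one might suspect that the asymptotic variance is relevant only for ever larger samples. The next result shows that the dichotomy holds for every fixed $n\ge p$. Write $\theta=\log(\phi_j/\phi_k)$, and let $\widehat\theta$ be its MLE.

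**Proposition 3.** *(a) For $n\ge p$, we have $|\widehat\theta-\theta|\le\tau\sqrt{v_{jk}}$, where $\tau$ is an almost surely finite random variable whose law depends only on $n$ and $p$.*

*(b) Suppose that a clique separates $j$ from $k$. For every $n$ and $\Omega$, there is $\Omega'$ in the model such that any estimator of $\theta$ errs by more than $\frac13(n|A_j|)^{-1/2}$ with probability at least $0.3$ under $\Omega$ or under $\Omega'$.*

*Proof.* (a) Let $S_n$ be the sample covariance matrix, computed with the known zero mean. Put $S=\Omega^{1/2}S_n\Omega^{1/2}$ and $M=\Sigma^{1/2}\widehat\Omega\Sigma^{1/2}$. The matrix $S$ is almost surely positive definite, and its law depends only on $n$ and $p$.

The likelihood equations are $\operatorname{trace}[(\widehat\Omega^{-1}-S_n)H]=0$ for $H\in\mathcal L$. The choices $H=\widehat\Omega$ and $H=\Omega$ give $\operatorname{trace}(SM)=p$ and $\operatorname{trace}M^{-1}=\operatorname{trace}S$. Consequently,

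$$
\lambda_{\max}(M)\le p/\lambda_{\min}(S),\qquad\lambda_{\min}(M)\ge1/\operatorname{trace}S,
$$

and

$$
\frac{\|M-I\|_F^2}{\lambda_{\max}(M)}\le\operatorname{trace}(M-2I+M^{-1})=\operatorname{trace}[(I-S)(M-I)].
$$

Thus $\|M-I\|_F\le\lambda_{\max}(M)\|S-I\|_F$.

The numbers $\widehat\omega_{jj}/\omega_{jj}$ and $\widehat\omega_{kk}/\omega_{kk}$ are at least $\lambda_{\min}(M)$. Their difference is $\langle h_j-h_k,\widehat\Omega-\Omega\rangle$, which is at most $\sqrt{v_{jk}}\,\|M-I\|_F$ in absolute value. Taking logarithms proves the claim with

$$
\tau=p\,\operatorname{trace}(S)\,\|S-I\|_F/\lambda_{\min}(S).
$$

(b) Let $\Omega'=\Omega+tU$, with $U$ from (3) and $t=(n|A_j|)^{-1/2}$. Since $U_{kk}=0$, the two values of $\theta$ differ by $\log(1+t)>2t/3$. The Kullback–Leibler divergence from the sample law under $\Omega$ to that under $\Omega'$ is at most $nt^2|A_j|/4=1/4$. By Pinsker's inequality, their total variation distance is below $0.4$. The two error probabilities therefore sum to at least $0.6$. ∎

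### 3.4. Consequences for a single diagonal entry

Let $\gamma_j(G)=\sup_\Omega2/\Gamma_{jj}$. This is the largest factor by which the MLE reduces the asymptotic variance of the residual variance estimator of $\phi_j$.

**Corollary 1.** *If $G$ has maximal degree at most $s$, where $s\ge2$, then*

$$
\log_s|A_j|-1\ \le\ \max_{k\in A_j}\operatorname{dist}_G(j,k)\ \le\ \gamma_j(G)\ \le\ |A_j|.
$$

*For a family of graphs of bounded degree, the following are therefore equivalent: the factors $\gamma_j(G)$ are uniformly bounded; the sets $A_j$ have uniformly bounded size; the sparsity orders are uniformly bounded.*

*Proof.* A ball of radius $d$ has fewer than $s^{d+1}$ nodes, which gives the first inequality. The second is Theorem 1(b), and the third is Proposition 1.

By Theorem 2, an extreme matrix with $j$ in its support is supported in $A_j$. Hence the sparsity order is at most $\max_j|A_j|$. By the proof of Theorem 1, it is at least the distance between any two inseparable nodes. ∎

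## 4. Extreme rays and clique separators

We now prove Theorem 2. Say that $(G,j,k)$ *splits* if statement 2 holds. Statements 2 and 3 are equivalent by the definition of an extreme matrix and the decomposition into extreme matrices.

Suppose that a clique $Q$ separates $j$ from $k$, and let $C$ be the component of $k$ in $G-Q$. For $W\in\mathcal P(G)$, put $U=W_{\bullet,C}W_{CC}^{+}W_{C,\bullet}$, where $+$ denotes the pseudo-inverse. Then $0\preceq U\preceq W$, the support of $U$ is contained in $C\cup Q$, and $U$ agrees with $W$ on the rows indexed by $C$. Thus $U\in\mathcal P(G-j)$ and $W-U\in\mathcal P(G-k)$, so the triple splits.

For the converse, we give three operations that preserve splitting. We then show that they can always be used to reduce the number of nodes while preserving inseparability.

### 4.1. Three reductions

The first reduction is a familiar device in completion problems; see, for instance, Barrett et al. (1996).

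**Lemma 2.** *Suppose that $(G,j,k)$ splits.*

*(a) It still splits after the contraction of an edge containing neither $j$ nor $k$.*

*(b) It still splits after the deletion of any edges at $j$.*

*(c) Suppose that $N(j)=\{x,y\}$, where $x,y,k$ are distinct, $x\not\sim y$, and $N(y)\subseteq N(x)$. Then $(G-j,y,k)$ splits.*

*Proof.* (a) Let $G'$ be obtained by contracting $uv$. Identify the forms on $G'$ with forms on the hyperplane $\{\zeta_u=\zeta_v\}$. Restriction to this hyperplane maps $\mathcal L$ onto the corresponding space for $G'$. It maps $\mathcal P(G-i)$ into $\mathcal P(G'-i)$ for $i=j,k$.

A positive definite $W\in\mathcal P(G')$ is the restriction of some $H\in\mathcal L$. For large $\lambda$, the form $H(\zeta)+\lambda(\zeta_u-\zeta_v)^2$ belongs to $\mathcal P(G)$. Splitting it and restricting both terms splits $W$. The case of a singular $W$ follows by taking a limit, since both terms of a splitting are bounded by their sum.

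(b) Let $W$ vanish on the deleted edges, and split it in $G$. The term in $\mathcal P(G-j)$ vanishes on those edges, so the other term does too.

(c) Let $W\in\mathcal P(G-j)$, and define $R_t\zeta=\zeta+t\zeta_xe_y$, where $e_y$ is the $y$th basis vector. Composition with $R_t$ adds $t$ times row and column $y$ to row and column $x$. Since $N(y)\subseteq N(x)$, the only forbidden entry this creates is $(x,y)$, with value $tW_{yy}$. Hence

$$
W_t(\zeta)=W(R_t\zeta)+(\zeta_j+\zeta_x-tW_{yy}\zeta_y)^2
$$

belongs to $\mathcal P(G)$. Choose $U_t\in\mathcal P(G-j)$ with $W_t-U_t\in\mathcal P(G-k)$. Minimizing over $\zeta_j$ gives $U_t(\zeta)\le W(R_t\zeta)$.

Set $V_t(\zeta)=U_t(R_{-t}\zeta)$. This matrix vanishes at all nonadjacent pairs other than $\{x,y\}$, and

$$
0\preceq V_t\preceq W,\qquad(V_t)_{kk}=W_{kk},\qquad(V_t)_{xy}=-t(V_t)_{yy}.
$$

The family $(V_t)$ is bounded. Let $V$ be a limit point as $t\to\infty$. The last identity forces $V_{yy}=0$, so the whole $y$th row of $V$ vanishes. Thus $V\in\mathcal P(G-j-y)$ and $W-V\in\mathcal P(G-j-k)$. ∎

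### 4.2. Selecting two nodes

Say that a set $Z\not\ni k$ is *tied* to $k$ in a graph if, for every clique $Q\not\ni k$, some path from $k$ to $Z$ avoids $Q$, endpoints included.

**Lemma 3.** *A set tied to $k$ contains two nonadjacent nodes $x,y$ such that $\{x,y\}$ is tied to $k$.*

*Proof.* For $z\in Z\cap A_k$, put $D_z=\varnothing$ and $K_z=\{z\}$. For $z\in Z\setminus A_k$, let $D_z$ be its component after the removal of $A_k$, and put $K_z=N(D_z)$. By Lemma 1, each $K_z$ is a clique contained in $A_k\setminus\{k\}$.

The union of the sets $K_z$ meets every path from $k$ to $Z$, so it is not a clique. Choose distinct nonadjacent nodes $a\in K_x$ and $b\in K_y$, with $x,y\in Z$. Then $a\notin K_y$ and $b\notin K_x$. The connected sets $D_x\cup\{a\}$ and $D_y\cup\{b\}$ are therefore disjoint, with no edge between them. They contain $x$ and $y$, respectively.

Any clique $Q\not\ni k$ misses one of these sets, say the first. Since $a\in A_k$, some path from $k$ to $a$ avoids $Q$. It can be continued to $x$ within $D_x\cup\{a\}$. ∎

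### 4.3. End of the proof of Theorem 2

Suppose that some triple $(G,j,k)$ splits although $j$ and $k$ are inseparable. Choose one with the fewest nodes. We have $j\not\sim k$, since otherwise the rank-one form $(\zeta_j+\zeta_k)^2$ would not split.

Put $G_1=G-j$. The set $N(j)$ is tied to $k$ in $G_1$. By Lemma 3, it contains a nonadjacent pair such that

$$
\{x,y\}\text{ is tied to }k\text{ in }G_1.\tag{4}
$$

Delete the other edges at $j$. The triple still splits by Lemma 2(b), and $j,k$ remain inseparable by (4). From now on, neighborhoods are taken in $G_1$.

**Case 1: one of $N(x),N(y)$ contains the other.** Say $N(y)\subseteq N(x)$. By Lemma 2(c), $(G_1,y,k)$ splits. By minimality, a clique $Q$ separates $y$ from $k$ in $G_1$.

By (4), some path from $k$ to $x$ avoids $Q$. Every neighbor of $y$ is adjacent to $x$, and must therefore belong to $Q$. So $N(y)\cup\{x\}$ is a clique not containing $k$. It meets every path from $k$ to $\{x,y\}$, contradicting (4).

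**Case 2: both $P_x=N(x)\setminus N(y)$ and $P_y=N(y)\setminus N(x)$ are nonempty.**

*Step 1: two separators.* Let $x'\in P_x\setminus\{k\}$, and contract $xx'$ in $G$. By Lemma 2(a) and minimality, a clique of the contracted graph separates $j$ from $k$. It contains the merged node, since otherwise it would be a separating clique in $G$. It does not contain $y$, which is adjacent to neither $x$ nor $x'$. Hence there is a clique $Q$ of $G_1-\{x,x'\}$ such that

$$
\begin{gathered}
T=Q\cup\{x,x'\}\text{ separates }k\text{ from }y\text{ in }G_1,\\
\text{each node of }Q\text{ is adjacent to }x\text{ or }x'.
\end{gathered}\tag{5}
$$

Symmetrically, for $y'\in P_y\setminus\{k\}$ there is a clique $Q'$ of $G_1-\{y,y'\}$ such that

$$
\begin{gathered}
T'=Q'\cup\{y,y'\}\text{ separates }k\text{ from }x\text{ in }G_1,\\
\text{each node of }Q'\text{ is adjacent to }y\text{ or }y'.
\end{gathered}\tag{6}
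$$

If $k\in P_x$, then $k\notin P_y$, and (6) contradicts $k\sim x$. Thus $k\notin P_x$, and similarly $k\notin P_y$. Both constructions are therefore available for all $x'\in P_x$ and $y'\in P_y$. In particular, $k$ is adjacent to neither $x$ nor $y$.

*Step 2: the choice of $x'$ and $y'$.* By (4), the set $N(x)\cup N(y)$ is tied to $k$ in $G_2=G_1-\{x,y\}$. Lemma 3 gives a nonadjacent pair $\{a,b\}$ in this set that is tied to $k$ in $G_2$.

If one of $a,b$ is in $P_x$ and the other in $P_y$, take them as $x',y'$. Otherwise, after exchanging $x$ and $y$ if necessary, we have $\{a,b\}\subseteq N(x)$, and we choose $x',y'$ arbitrarily. In either case,

$$
x'\sim y'\quad\Longrightarrow\quad\{a,b\}\subseteq N(x).\tag{7}
$$

Fix $T$ and $T'$ for this choice.

*Step 3: comparing the separators.* We have $y\notin T$ and $x\notin T'$. If $x'\in T'$, then $x'\in Q'$, and $x'\sim y'$ by (6), since $x'\not\sim y$. Likewise, $y'\in T$ implies $y'\in Q$ and $x'\sim y'$. It follows that $T\cap T'$, a subset of $(Q\cap Q')\cup\{x',y'\}$, is a clique.

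Let $D$ be the component of $k$ in $G_1-(T\cup T')$. Any $t\in N(D)\setminus T'$ is connected to $k$ in $G_1-T'$. By (6), it is neither $x$ nor a neighbor of $x$. Hence $t\in Q$ and, by (5), $t\sim x'$. The path $t,x',x$ then forces $x'\in T'$.

In particular, $x\notin N(D)$, and each such $t$ is adjacent to all the other nodes of $T\setminus\{x\}$. Since $T\cap T'$ is a clique, so is $N(D)\cap T$. Symmetrically, $N(D)\cap T'$ is a clique, and any $t'\in N(D)\setminus T$ belongs to $Q'$ and forces $y'\in T$.

The set $N(D)$ meets every path from $k$ to $\{x,y\}$, so by (4) it is not a clique. It is therefore contained in neither $T$ nor $T'$. Thus both $t$ and $t'$ exist. We conclude that $x',y'\in T\cap T'$ and $x'\sim y'$.

*Step 4: the contradiction.* We claim that $Q'\cup\{y'\}$ is a clique. Let $q\in Q'$. If $q\in T$, then $q\sim y'$ because $T\cap T'$ is a clique. If $q\notin T$, then $q$ is equal or adjacent to $t'$, and so is connected to $k$ in $G_1-T$. By (5), $q\not\sim y$. By (6), $q\sim y'$. This proves the claim.

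Since $\{a,b\}$ is tied to $k$ in $G_2$, some path in $G_2$ from $k$ to $\{a,b\}$ avoids $Q'\cup\{y'\}$. By (7), it extends to $x$. The extended path avoids $T'$, contradicting (6). ∎

## 5. Examples and limits of the phenomenon

### 5.1. Explicit models

**Cycles.** On the cycle with $p\ge4$ nodes, let $\Omega(c)$ have unit diagonal, entries $-c$ on the edges $\{i,i+1\}$, and entry $+c$ on $\{1,p\}$. At $c_*=1/(2\cos(\pi/p))$, the matrix $W=\Omega(c_*)$ is positive semidefinite. Its kernel is spanned by $(\cos(\pi i/p))_i$ and $(\sin(\pi i/p))_i$.

This is the classical extreme matrix of the cycle. Indeed, a vector orthogonal to the kernel and supported on three consecutive nodes is unique up to scale. So if $U\in\mathcal P(G)$ and $U\preceq W$, each column of $U$ is a multiple of the same column of $W$. Symmetry makes these multiples equal, just as in (1).

As $c\uparrow c_*$, Proposition 2 shows that every entry of $\Gamma$ tends to $2/(p-2)$. The MLE thus almost attains, at all nodes simultaneously, the variance $2/p$ available when $B$ is known.

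For $p=4$ the calculation is explicit. The entries of $S_n^{-1}$ have asymptotic covariances $\omega_{ac}\omega_{bd}+\omega_{ad}\omega_{bc}$. Conditioning this Gaussian limit on its entries $(1,3)$ and $(2,4)$ gives

$$
\Gamma_{11}=\Gamma_{33}=2-4c^4,\qquad\Gamma_{13}=4c^4,\qquad v_{13}=4-16c^4.
$$

At $c=0.65$, the condition number is about $24$, and $v_{13}$ has already fallen from $4$ to about $1.14$.

**A chain without long chordless cycles.** Take the layers $\{j\},\{x_1,y_1\},\dots,\{x_m,y_m\},\{k\}$, and join two nodes when their layers are consecutive. All chordless cycles have length four. For $m\ge2$, none contains both $j$ and $k$.

Put $s_i=\zeta_{x_i}+\zeta_{y_i}$ and $d_i=\zeta_{x_i}-\zeta_{y_i}$, together with $d_0=\zeta_j$ and $s_{m+1}=\zeta_k$. Let $w_i=d_i+s_{i+1}$. Then $W=\sum_{i=0}^mw_i^2$ belongs to $\mathcal P(G)$.

Any $U\in\mathcal P(G)$ with $U\preceq W$ has the form $\sum M_{ab}w_aw_b$. For $a<b$, the term $d_as_{b+1}$ joins nonconsecutive layers, so $M_{ab}=0$. The missing edge $x_iy_i$ then gives $M_{i-1,i-1}=M_{ii}$. Thus $W$ is extreme, with full support and rank $p/2$.

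Near $W$, all ratios can be estimated with arbitrary accuracy. Adding any one edge $x_iy_i$ to the model makes $\widehat\phi_j$ and $\widehat\phi_k$ asymptotically independent at every precision matrix.

**Three nodes at once.** In $K_{2,3}$, the three nodes of degree two are pairwise inseparable. A matrix of $\mathcal P(G)$ with all three in its support has rank at least three, whereas this graph has sparsity order two (Solus et al., 2016, Theorem 1.4). By Proposition 2, each of the three variances $v_{jk}$ can be made arbitrarily small, but not all at the same precision matrix.

### 5.2. Collinearity is necessary

Let $E=e_je_j^\top$ and $H=E\Omega+\Omega E\in\mathcal L$. Then $\|H\|^2=1+\Sigma_{jj}\omega_{jj}$, and $\langle h_j-h_k,H\rangle=2$ for $k\ne j$. With unit marginal variances, this gives

$$
v_{jk}\ge\frac{4\phi_j}{1+\phi_j}
$$

on every graph. The near-singularity in Theorem 1(b) is therefore unavoidable.

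Nor can diagonally dominant matrices exhibit the phenomenon at nonadjacent nodes. Such a matrix is a sum of rank-one positive semidefinite terms, one for each edge and one for each node. The sum $U$ of the terms involving $j$ satisfies $U_{jj}=\omega_{jj}$, and $U_{kk}=0$ for every other node $k\not\sim j$. By (2), $v_{jk}\ge2/(\deg(j)+1)$.

## 6. Conclusion

When the regression coefficients are known, a path between two nodes determines the ratio of their diagonal entries. When the coefficients are estimated, the corresponding condition is the absence of a separating clique. It is necessary and sufficient for the existence of precision matrices at which the ratio can be estimated with arbitrarily small error from a sample of fixed size $n\ge p$. These matrices are necessarily close to singular, and our results take the graph as given.

Two questions remain open. The first is to describe combinatorially the sets of three or more nodes that lie in the support of an extreme matrix. The second is to close the gap in Corollary 1: on graphs of bounded degree, is $\gamma_j(G)$ always of order $|A_j|$, as it is for the cycles and chains above?
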